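# Oracle Accuracy of Sketched Deep Unfolded ISTA with Two Full Gradient Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the convergence theorem of Tokumura, Nakai-Kasai, and Wadayama for DU-PSISTA, a deep unfolded soft-thresholding algorithm that mixes full and sketched gradient updates. For an $s$-sparse signal in $\mathbb R^n$ and a random observation matrix, with $s$ and $n/s$ large, we prove linear convergence once the effective sketch size exceeds $(2+\epsilon)s\log(n/s)$. We then show that a final step size larger than one removes the bias of soft thresholding. If the sketch size is much larger than $s\log(n/s)$, two full gradient updates attain both the minimax error and, on strong signals, the error of least squares on the true support, with exact constants. Under our threshold condition, we also determine the best worst-case error attainable with any fixed number of full updates, and show that removing the bias costs exactly one more when the sketch is small compared with the data.

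## I. Introduction

Imaging systems and wireless receivers must often estimate a long sparse vector within a short time. The running time is spent mainly on products with the observation matrix, so it is important to know how few of them suffice for full accuracy.

ISTA (Iterative Shrinkage-Thresholding Algorithm) [2] is a standard method for this task, and deep unfolding [3] accelerates it by giving each iteration its own parameters. Tokumura, Nakai-Kasai, and Wadayama [1] proposed DU-PSISTA (Deep Unfolded-Periodic Sketched ISTA), in which the matrix $A_t$ of iteration $t$ is either the $m\times n$ observation matrix $A$ or a smaller sketch $SA$. Building on [4], they assume that the thresholds dominate multiples of the $\ell_1$ norms of the error and the noise. Their main theorem has the form

$$\|x^{(t+1)}-x^\star\|<\prod_{j\le t}\|I-\eta_jA_j^\top A_j\|\,\|x^\star\|+(\text{noise term})+\sqrt s\,\tilde\lambda,\tag{1}$$

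where $\tilde\lambda$ bounds the sum of all thresholds. Since $m<n$, each factor is at least one. The support-restricted norms in their proof can be smaller, but $\sqrt s\tilde\lambda$ remains even without noise.

More is known without sketching. Write $L=\log(n/s)$. Decreasing thresholds give linear convergence under restricted isometry conditions [5], [6]. Projected gradient descent has a dimension-free rate when $m$ exceeds four times the $\ell_1$ phase transition, which is about $2sL$ [7]. Approximate message passing (AMP) reaches the transition by adding a correction term [8], and has been analyzed for sublinear sparsity in [9].

For noise level $\sigma$ and $m\gg sL$, the minimax squared error is asymptotically $2sL\sigma^2$ [10], [11], while an oracle that knows the support attains $s\sigma^2$. The bias of LASSO keeps it at order $sL\sigma^2$ even for strong signals [12], although refitting removes the bias when the support is recovered exactly [13]. The closest result to ours is due to Ndaoud [14]. For $m\gg sL$, his hard-thresholding iteration attains both constants, the oracle one for amplitudes above $\sigma\sqrt{2L}$, and this amplitude cannot be lowered. It adapts to $s$ and $\sigma$ but needs a logarithmic number of full gradients.

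Sketched gradient methods converge to the accuracy of the sketch [15]. The iterative Hessian sketch recovers the full-data rate up to constants, again with logarithmically many full gradients [16].

Our contributions are as follows:

- We replace (1) by a bound for general step sizes and all iterations. It gives linear convergence down to an effective sketch size of $(2+\epsilon)sL$ (Theorem 1).
- We prove an oracle inequality with leading constant one throughout this range, using a bounded number of full gradients. Two suffice for large sketches. Only the parameters of the algorithm are changed (Theorem 2).
- We prove matching lower bounds on the number of full gradients for DU-PSISTA under our threshold condition (Theorem 3).

Section II fixes notation, Section III gives the parameters, Section IV states the results, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries

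### A. Observation Model and Sketching

Let $y=Ax^\star+w$, where $x^\star$ is supported in a set $\Omega$ of size $s$, $\|x^\star\|\le R_1$, and $\|w\|\le\nu$. Unmarked norms are Euclidean or spectral. The entries of $A$ have variance $1/m$, and we put $\sigma=\nu/\sqrt m$.

The sketching matrix $S\in\mathbb R^{l\times m}$ is scaled so that $\|S\|_F^2=m$. Set

$$\kappa=\frac{\|S^\top S\|_F^2}{m}\ge1,\qquad m_S=\frac m\kappa,\qquad p=\frac{2sL}m,\qquad p_S=\frac{2sL}{m_S}.$$

We call $m_S$ the *effective sketch size*.

### B. DU-PSISTA

Let $\mathcal S_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)_+$ act entrywise. Starting from $x^{(1)}=0$, the algorithm of [1] computes

$$x^{(t+1)}=\mathcal S_{\lambda_t}\big(x^{(t)}-\eta_tA^\top Q_t(Ax^{(t)}-y)\big),\qquad t=1,\dots,T,\tag{2}$$

with $\eta_t,\lambda_t\ge0$. If the period $P$ divides $t-1$, the layer is an original gradient update (OGU) and $(Q_t,m_t)=(I,m)$. Otherwise it is a sketched gradient update (SGU) and $(Q_t,m_t)=(S^\top S,m_S)$.

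A layer with $\eta_t=\lambda_t=0$ is the identity and costs nothing. Thus any sequence of OGUs and SGUs can be realized for every $P\ge2$. We count only updates with $\eta_t>0$, and for these we write $\theta_t=\lambda_t/\eta_t$. We also define

$$R_{t+1}=|1-\eta_t|R_t+\sqrt s\,\lambda_t.\tag{3}$$

## III. Proposed Method

### A. Parameter Schedules

For $p_S<1$ and $\nu>0$, define the amplitudes

$$a_0^2=\frac{2L\nu^2}{m_S-2sL},\qquad a_{j+1}^2=\frac{2L(sa_j^2+\nu^2)}m.\tag{4}$$

This recursion has the form of the worst-case state evolution of AMP [8]. Its solution is the nonincreasing sequence

$$a_j^2=a_\infty^2+p^j(a_0^2-a_\infty^2),\qquad a_\infty^2=\frac{2L\sigma^2}{1-p},\qquad a_1^2=\frac{2L\sigma^2}{1-p_S}.$$

Fix $q>1$ with $q^4p_S<1$, and define $b_j$ by (4) with $L$ replaced by $q^4L$. Every schedule begins with SGUs having

$$\eta_t=1,\qquad \lambda_t=\max\Big\{b_0,\ q\sqrt{2L(R_t^2+\nu^2)/m_S}\Big\}.$$

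This stage ends after the first layer with $\lambda_t=b_0$. With $\eta=q/(q-1)$, the following OGUs come next.

| Schedule | Thresholds of the OGUs with step size 1 | Additional final OGU $(\eta_T,\lambda_T)$ | Number of OGUs |
|---|---|---|---|
| A ($J\ge0$) | $b_1,\dots,b_J$ | none | $J$ |
| B ($J\ge1$) | $b_1,\dots,b_{J-1},qb_J$ | $(\eta,\eta b_J)$ | $J+1$ |
| C ($J\ge1$) | $b_1,\dots,b_{J-1},q^2b_J,qb_J$ | $(\eta,\eta b_J)$ | $J+2$ |

### B. Removal of the Bias

The last layer is motivated by the identity

$$\mathcal S_{\eta b}\big((1-\eta)\mathcal S_{qb}(x)+\eta x\big)=\begin{cases}\eta\,\mathcal S_b(x),&|x|\le qb,\\ x,&|x|\ge qb,\end{cases}\tag{5}$$

which follows from $(\eta-1)q=\eta$. The right side is firm thresholding [17]. For orthogonal designs, it also arises from Bregman refitting of LASSO [18]. The geometric thresholds in Schedule C additionally cancel the interference that the bias causes between entries, as in Richardson extrapolation. Correcting a rough estimate by one gradient step and then thresholding is the idea behind the two-step estimator of [19].

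### C. Computational Complexity

Until the last SGU, $R_t^2$ follows an affine recursion with slope $q^2p_S$ and fixed point at most $sb_0^2/q^2$. Since $sb_0^2\ge q^2p_S\nu^2$, there are $O(\log(2+R_1/\nu))$ SGUs for fixed $q$. Given $SA$ and $Sy$, each schedule therefore costs

$$O\big(l\,n\log(2+R_1/\nu)+Jmn\big)$$

operations. The number of OGUs is independent of the signal-to-noise ratio.

## IV. Convergence Analysis

**Definition 1.** The *decoupled iteration* is the entrywise recursion

$$\bar x^{(1)}=0,\qquad\bar x^{(t+1)}=\mathcal S_{\lambda_t}\big((1-\eta_t)\bar x^{(t)}+\eta_tx^\star\big).$$

**Assumption 1.** The entries $X$ of $\sqrt mA$ are independent, have variance one, and satisfy $\mathbb Ee^{uX}\le e^{u^2/2}$ for all real $u$. The objects $S$, $w$, and $\Omega$ are fixed.

**Assumption 2.** For a constant $K\ge1$, we have $\|S\|^2\le K\kappa$, $\|S^\top Sw\|\le\sqrt\kappa\,\nu$, and $m_S\ge sL$.

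**Assumption 3.** For a margin $\epsilon\in(0,1/2]$ and all $t$,

$$\lambda_t\ge(1+\epsilon)\,\eta_t\sqrt{2L(R_t^2+\nu^2)/m_t}.$$

Assumption 1 covers Gaussian and random sign matrices. Random $S$ and $w$ independent of $A$ are handled by conditioning. By standard concentration, the bound on $\|S\|$ holds with high probability in the following cases:

- row selection, where $m_S=l$;
- the Gaussian sketch, where $m_S\sim lm/(l+m)$;
- Count Sketch with $m\gg l\log l$, where $m_S\sim l$.

For independent noise $\mathcal N(0,\sigma_0^2I)$, one can take $\sigma=(1+o(1))\sigma_0$. Assumption 3 is the counterpart of the threshold condition in [1], with Euclidean bounds in place of $\ell_1$ norms.

**Theorem 1.** *There is $C_0=C_0(\epsilon,K)$ such that, under Assumptions 1 and 2 with $s,L\ge C_0$, the following holds with probability at least $1-22e^{-s}$. For all $x^\star$ supported in $\Omega$, all $R_1\ge\|x^\star\|$, all parameters satisfying Assumption 3, and all $t$,*

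$$\|\bar x^{(t)}-x^\star\|\le R_t,\qquad\|x^{(t)}-\bar x^{(t)}\|\le C_0R_t/\sqrt L.$$

*In particular,*

$$\|x^{(t+1)}-x^\star\|\le\Big(1+\frac{C_0}{\sqrt L}\Big)\Big(R_1\prod_{j\le t}|1-\eta_j|+\sqrt s\sum_{i\le t}\lambda_i\prod_{i<j\le t}|1-\eta_j|\Big).\tag{6}$$

Unlike (1), this bound discounts early thresholds. The event does not depend on the parameters, so they may be learned from the same data.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $K$ fixed, $\nu>0$, $s\to\infty$, $n/s\to\infty$, and $\limsup p_S<1$. Fix $J$ and $\epsilon>0$. There is a constant $q>1$ for which the schedules satisfy Assumption 3 with margin $q-1$, and their outputs $\hat x$ obey the following for every deterministic sequence of signals.*

*(a) Schedule A gives $\|\hat x-x^\star\|\le(1+\epsilon)\sqrt s\,a_J$ with probability tending to one.*

*(b) Schedules B and C give*

$$\|\hat x-x^\star\|^2\le(1+o_{\mathbb P}(1))\Big(\Gamma s\sigma^2+\sum_{i:\,|x_i^\star|<(1+\epsilon)a_J}|x_i^\star|^2\Big).\tag{7}$$

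*For Schedule C, $\Gamma=1$. For Schedule B, $\Gamma=1+O(\sqrt s\,a_{J-1}/\nu)$, which is bounded and tends to one if $m_S\gg sL$.*

**Theorem 3.** *In the setting of Theorem 1, let $p_S<1$, $\nu>0$, and $R_1\ge\sqrt s\,a_0$. There is $c_0=c_0(\epsilon,K)>0$ such that the following holds on the event of that theorem, for sufficiently large $s$ and $L$. Take any parameters that satisfy Assumption 3, use at most $J$ OGUs, and obey*

$$T\le c_0L\qquad\text{or}\qquad R_{T+1}\le(n/s)^{c_0}\sqrt s\,a_J.\tag{8}$$

*(a) If $x_i^\star=a_J$ on $\Omega$, then $\|x^{(T+1)}-x^\star\|\ge(1-\epsilon)\sqrt s\,a_J$.*

*(b) Let $J\ge1$ and $\beta_J=\min\{a_{J-1},\sqrt\kappa\,a_{J+1}\}$. If $\lceil s/2\rceil$ entries on $\Omega$ equal $\beta_J$ and the others equal $(1-\epsilon)\beta_J$, then $\|x^{(T+1)}-x^\star\|\ge\epsilon\sqrt s\,a_J/28$.*

Condition (8) excludes only deep networks whose bound (6) is polynomially worse than that of Schedule A.

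**Corollary 1.** *Keep every layer of the periodic algorithm, with $\eta_t=1$ and equality in Assumption 3. Put $\rho_t=(1+\epsilon)\sqrt{2sL/m_t}$, and suppose $\rho_S=(1+\epsilon)\sqrt{p_S}<1$. On the event of Theorem 1, every OGU layer $t$ satisfies*

$$\|x^{(t+1)}-x^\star\|^2\le\Big(1+\frac{C_0}{\sqrt L}\Big)^2\Big(R_1^2\prod_{j\le t}\rho_j^2+\frac{2(1+\epsilon)^2sL\sigma^2}{1-\rho_S^2}\Big).$$

*The floor is independent of $P$ and vanishes without noise.*

*Proof.* We have $R_{t+1}^2=\rho_t^2(R_t^2+\nu^2)$ and $\rho_j\le\rho_S$. Hence the noise contributes at most $\nu^2/(1-\rho_S^2)$ to $R_t^2+\nu^2$. ∎

**Corollary 2.** *In the regime of Theorem 2, consider the networks covered by Theorem 3, with arbitrarily small fixed margins. The following statements hold up to factors arbitrarily close to one.*

1. *The best worst-case squared error with $J$ OGUs is $sa_J^2$.*
2. *If $J\ge1$ and $\kappa\ge1/(1-p_S)$, then $a_J$ is the smallest minimum amplitude at which $J+1$ OGUs guarantee squared error $O(s\sigma^2)$.*
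3. *If $sL\ll m_S\ll m$, one OGU is necessary and sufficient for the minimax error $2sL\sigma^2$. Two are necessary and sufficient for the oracle error $s\sigma^2$ on all signals with minimum amplitude above $\sigma\sqrt{2L}$.*

*Proof.* The schedules satisfy (8), since $R_{T+1}=O(\sqrt s\,a_J)$ and $a_j\asymp\sigma\sqrt L$ for $j\ge1$. The first claim combines the two parts (a). For the second, $\kappa a_{J+2}^2\ge2\kappa L\sigma^2\ge a_1^2\ge a_J^2$. Thus $\beta_{J+1}=a_J$, and the two parts (b) apply. For the third, use $a_1^2\sim2L\sigma^2$ and $a_0^2\ge\beta_1^2\ge2\kappa L\sigma^2$, with $\kappa\to\infty$. ∎

The argument also applies under the deterministic restricted isometry assumption of [1]. For unit steps and no sketch, a bound of the following kind is in [6].

**Proposition 1.** *Let $s\ge2$, let $Q_t^{1/2}A$ have restricted isometry constant $\delta_t$ of order $2s$, and put $\nu_t=\max_{|F|\le2s}\|(A^\top Q_tw)_F\|$. If $\sqrt s\lambda_t\ge\eta_t(3\delta_tR_t+2\nu_t)$ for all $t$, then $\|x^{(t)}-x^\star\|\le2R_t$ for all $t$.*

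## V. Conclusions

We showed that DU-PSISTA converges linearly down to the $\ell_1$ phase transition and attains oracle accuracy with a bounded number of full gradients. The sequence (4) describes exactly what each additional full gradient gains.

The sharp constants require large $s$ and $n/s$, and we have not evaluated the schedules numerically. The schedules use $s$, $\nu$, and $R_1$. The lower bounds concern DU-PSISTA under Assumption 3 and (8), and their extension to unrestricted parameters remains open.

## Appendix

### A. A Deterministic Lemma

Put $M_t=I-A^\top Q_tA$ and $\xi_t(e)=M_te+A^\top Q_tw$. Then (2) reads

$$x^{(t+1)}=\mathcal S_{\lambda_t}\Big((1-\eta_t)x^{(t)}+\eta_t\big(x^\star+\xi_t(x^{(t)}-x^\star)\big)\Big).\tag{9}$$

For an integer $k\ge1$, let $\|v\|_\sharp=\max_{|F|\le k}\|v_{\Omega\cup F}\|$. Its dual $\|\cdot\|_*$ is a variant of the $k$-support norm [20]. The dual unit ball is the convex hull of the Euclidean unit vectors with at most $k$ nonzero entries outside $\Omega$.

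Both norms are monotone in the absolute values of the entries. Moreover, $\|v\|_\sharp\le\|v\|\le\|v\|_*$, with equality if $v$ has at most $k$ nonzero entries outside $\Omega$.

Let $\mathcal T_\theta$ keep the entries in $\Omega$ and apply $\mathcal S_\theta$ to the others. Fewer than $k$ entries outside $\Omega$ exceed $\|v\|_\sharp/\sqrt k$ in magnitude, so

$$\theta\ge\|v\|_\sharp/\sqrt k\quad\Longrightarrow\quad\|\mathcal T_\theta v\|_*\le\|v\|_\sharp.\tag{10}$$

**Lemma 1.** *Let $\gamma>0$. Suppose that, whenever $\eta_t>0$, $h$ is supported in $\Omega$, $\|h\|\le R_t$, and $\|d\|_*\le\gamma R_t$, we have*

$$\|\mathcal T_{\theta_t}\xi_t(h+d)\|_*\le\gamma\sqrt s\,\theta_t.\tag{11}$$

*Then $\|\bar x^{(t)}-x^\star\|\le R_t$ and $\|x^{(t)}-\bar x^{(t)}\|_*\le\gamma R_t$ for all $t$.*

*Proof.* Let $h^{(t)}=\bar x^{(t)}-x^\star$ and $d^{(t)}=x^{(t)}-\bar x^{(t)}$. The vector $h^{(t)}$ is supported in $\Omega$, and thresholding moves each entry by at most $\lambda_t$. The first bound follows from (3).

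For the second, $d^{(1)}=0$ and, entrywise,

$$|d^{(t+1)}|\le|1-\eta_t|\,|d^{(t)}|+\eta_t\big|\mathcal T_{\theta_t}\xi_t(h^{(t)}+d^{(t)})\big|,$$

where the last term is absent if $\eta_t=0$. On $\Omega$, this holds because $\mathcal S_{\lambda_t}$ is 1-Lipschitz. Elsewhere it follows from $|\mathcal S_{\eta\theta}(u+\eta v)|\le|u|+\eta|\mathcal S_\theta(v)|$. Taking $\|\cdot\|_*$ and using (11) completes the induction. ∎

*Proof of Proposition 1.* Take $k=\lfloor s/2\rfloor$ and $\gamma=\sqrt{k/s}\in[1/2,1]$. Since $s+2k\le2s$, we have $\|M_tv\|_\sharp\le\delta_t\|v\|_*$. Therefore

$$\|\xi_t(h+d)\|_\sharp\le(1+\gamma)\delta_tR_t+\nu_t\le\gamma\sqrt s\,\theta_t=\sqrt k\,\theta_t.$$

Now (10) gives (11). ∎

### B. Proof of Theorem 1

From now on, $k=\lceil s/\sqrt L\rceil$. In this subsection, constants depend only on $\epsilon$ and $K$.

**Lemma 2.** *Let $(Q,\bar m)$ be $(I,m)$ or $(S^\top S,m_S)$, with corresponding $M$ and $\xi$. For large $L$, with probability at least $1-11e^{-s}$,*

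$$\|M_{\Omega\Omega}\|\le C_1\sqrt{s/\bar m},\qquad\|Md\|_\sharp\le C_1\sqrt{kL/\bar m}\,\|d\|_*\quad\text{for all }d.\tag{12}$$

*On the same event, for all $h$ supported in $\Omega$ and all $\tau\ge\sqrt{(\|h\|^2+\nu^2)/\bar m}$,*

$$\|Q(w-Ah)\|\le(1+\epsilon/8)\sqrt m\,\tau,\tag{13}$$

$$\|\mathcal T_{(1+\epsilon/2)\sqrt{2L}\,\tau}\,\xi(h)\|\le C_1\sqrt s\,\tau.\tag{14}$$

*Proof.* We use the Hanson–Wright inequality [21]. If $g$ has independent entries as in Assumption 1 and $B$ is fixed, then for $u>0$,

$$|g^\top Bg-\operatorname{tr}B|\le C(\|B\|_F\sqrt u+\|B\|u)$$

with probability at least $1-2e^{-u}$.

Put $\bar\kappa=m/\bar m$, so that $\operatorname{tr}Q=m$, $\|Q\|_F^2=\bar\kappa m$, and $\|Q\|\le K\bar\kappa$. For a fixed unit vector $v$, the choice $g=\sqrt mAv$ and $B=Q$ gives

$$|v^\top Mv|\le C\big(\sqrt{u/\bar m}+u/\bar m\big).$$

The norm of a symmetric $r\times r$ matrix is at most twice the maximum absolute value of its quadratic form on a $1/4$-net of the sphere, which can be chosen with at most $9^r$ points. Taking $u=4s$ proves the first part of (12).

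There are at most $e^{4kL}$ sets $\Omega\cup F$ with $|F|=2k$. Take $u=4(s+2k)+4kL\le CkL\le C\bar m$. All the corresponding principal submatrices of $M$ then have norm at most $C\sqrt{kL/\bar m}$, which proves the second part. Each part fails with probability at most $2e^{-s}$.

The same argument with $B=Q^2/\bar\kappa$ gives

$$\|QA_\Omega\|^2\le\bar\kappa\big(1+C\sqrt{s/\bar m}\big).$$

For fixed $z$, Hanson–Wright with $B=I_s$ gives $\|A_\Omega^\top z\|\le C\sqrt{s/m}\,\|z\|$. Apply this to $z=Qw$ and $z=Q^2w$. These three estimates fail with total probability at most $6e^{-s}$. They imply $\|\xi(h)_\Omega\|\le C\sqrt s\,\tau$. Expanding the square and using $s/\bar m\le1/L$, they also imply

$$\|Q(w-Ah)\|^2\le\bar\kappa(1+C/\sqrt L)(\|h\|^2+\nu^2).$$

This proves (13).

Now condition on $A_\Omega$. The vectors $Q(w-Ah)$ lie in a subspace $V$ of dimension at most $s+1$, independent of $G=\sqrt mA_{\Omega^c}^\top$. For a fixed unit $r\in V$, the entries $z_i$ of $Gr$ are independent and satisfy

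$$\Pr(|z_i|>\sqrt{2L}+u)\le2e^{-L-\sqrt{2L}\,u-u^2/2},\qquad u\ge0.\tag{15}$$

Integration gives $\mathbb E\exp(\mathcal S_{\sqrt{2L}}(z_i)^2/4)\le1+2e^{-L}$. Hence

$$\mathbb E\exp\big(\|\mathcal S_{\sqrt{2L}}(Gr)\|^2/4\big)\le e^{2s}.$$

Take an $\epsilon/8$-net of the unit sphere of $V$ with at most $(24/\epsilon)^{s+1}$ points. With probability at least $1-e^{-s}$, all its points satisfy $\|\mathcal S_{\sqrt{2L}}(Gr)\|\le C\sqrt s$.

Every unit $r\in V$ is a series $\sum_{j\ge0}\alpha_jr_j$ of net points with $0\le\alpha_j\le(\epsilon/8)^j$. Since $\|\mathcal S_\theta(v)\|$ is the distance from $v$ to the $\ell_\infty$ ball of radius $\theta$, we obtain

$$\|\mathcal S_{\sqrt{2L}/(1-\epsilon/8)}(Gr)\|\le2C\sqrt s.$$

Finally, $\xi(h)_{\Omega^c}=GQ(w-Ah)/\sqrt m$ and $(1+\epsilon/8)/(1-\epsilon/8)\le1+\epsilon/2$. Together with (13), this proves (14). ∎

Work on the event of Lemma 2 for both choices of $Q$. Put $\gamma=2C_1/\sqrt L$ and $\tau=\sqrt{(R_t^2+\nu^2)/m_t}$. For $h,d$ as in Lemma 1 and large $s,L$,

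$$\|M_td\|_\sharp\le2C_1^2\sqrt k\,\tau\le C_1\sqrt s\,\tau.\tag{16}$$

With $\theta'=(1+\epsilon/2)\sqrt{2L}\,\tau$, inequalities (14) and (16) give $\|\mathcal T_{\theta'}\xi_t(h+d)\|_\sharp\le2C_1\sqrt s\,\tau$. Since $\sqrt{s/k}\le L^{1/4}$, Assumption 3 gives, for large $L$,

$$\theta_t-\theta'\ge(\epsilon/2)\sqrt{2L}\,\tau\ge2C_1\sqrt{s/k}\,\tau.$$

Using $\mathcal T_{\theta_t}=\mathcal T_{\theta_t-\theta'}\mathcal T_{\theta'}$ and (10), we conclude that

$$\|\mathcal T_{\theta_t}\xi_t(h+d)\|_*\le2C_1\sqrt s\,\tau\le\gamma\sqrt s\,\theta_t.$$

This is (11), so Lemma 1 applies. Solving (3) gives (6). ∎

### C. Proof of Theorem 2

As $q\downarrow1$, the ratios $b_j/a_j$ for $j\le J$ tend to one uniformly over the tail of the sequence of problems. Fix $q\in(1,3/2]$ with $\limsup q^4p_S<1$ and $q^2b_J\le(1+\epsilon)a_J$. Implied constants may now depend on $q$ and $\limsup p_S$.

After a unit-step layer with threshold $u$, an OGU satisfies Assumption 3 with margin $q-1$ if

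$$\theta_t\ge g(u):=q\sqrt{2L(su^2+\nu^2)/m}.$$

The function $g$ is increasing, $g(qu)\le qg(u)$, and $g(qb_j)\le b_{j+1}\le b_j$. Thus all three schedules satisfy the assumption. For Schedule A, $R_{T+1}=\sqrt s\,b_J$, and Theorem 1 proves (a).

For (b), write $b=b_J\asymp\sigma\sqrt L$, and let $M,\xi$ refer to $Q=I$. Let $x_1,x_2$ be the inputs of the last two OGUs. They come from unit-step layers with thresholds $\vartheta_1$ and $\vartheta_2=qb$. Here $\vartheta_1=b_{J-1}$ for Schedule B and $\vartheta_1=q^2b$ for Schedule C. Decompose

$$x_j-x^\star=h_j+d_j,\qquad h_j=\mathcal S_{\vartheta_j}(x^\star)-x^\star,\qquad\zeta_j=\xi(h_j).$$

The vectors $h_j$ are deterministic, and $\|h_j\|\le\sqrt s\,\vartheta_j=O(\nu)$. Hence $\tau_j=\sqrt{(s\vartheta_j^2+\nu^2)/m}\asymp\sigma$. On the event of Theorem 1, (16) gives

$$\|Md_j\|_\sharp=O(\sigma\sqrt k)=o(\sigma\sqrt s).\tag{17}$$

By (9), $\hat x=f(x^\star,\zeta_1+Md_1,\zeta_2+Md_2)$ entrywise, where

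$$f(x,u,v)=\mathcal S_{\eta b}\big((1-\eta)\mathcal S_{qb}(x+u)+\eta(x+v)\big).$$

*Entries outside $\Omega$.* On these entries,

$$|\hat x|\le\eta|\mathcal S_{qb}(\zeta_1+Md_1)|+\eta|\mathcal S_b(\zeta_2+Md_2)|.$$

The threshold in the $j$th term is at least $q\sqrt{2L}\,\tau_j$. Put $\tau_j'=(1+q)\tau_j/2$. Using $|\mathcal S_{\alpha+\alpha'}(u+v)|\le|\mathcal S_\alpha(u)|+|\mathcal S_{\alpha'}(v)|$, assign the amount $\sqrt{2L}\,\tau_j'$ to $\zeta_j$ and the remainder to $Md_j$.

The remainder is of order $\sigma\sqrt L$. By (10) and (17), the contribution of $Md_j$ therefore has norm $o(\sigma\sqrt s)$. Conditionally on $A_\Omega$ satisfying (13), integration of (15) gives

$$\mathbb E\big\|\mathcal S_{\sqrt{2L}\tau_j'}(\zeta_j)_{\Omega^c}\big\|^2\le2s\tau_j'^2/L.$$

Consequently, $\|\hat x_{\Omega^c}\|=o_{\mathbb P}(\sigma\sqrt s)$.

*Entries in $\Omega$.* The function $f$ is $\eta$-Lipschitz in each of $u$ and $v$. By (17), deleting $Md_1$ and $Md_2$ changes $\hat x_\Omega$ by $o(\sigma\sqrt s)$. With $A_i$ denoting column $i$,

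$$\zeta_{j,i}=(1-\|A_i\|^2)h_{j,i}+A_i^\top\Big(w-\sum_{r\ne i}A_rh_{j,r}\Big).$$

We have $\mathbb E(1-\|A_i\|^2)^4=O(m^{-2})$. The last bracket is independent of $A_i$, and its norm has fourth moment $O(\nu^4)$. Therefore $U_i=|\zeta_{1,i}|+|\zeta_{2,i}|$ satisfies

$$\mathbb EU_i^4=O(\sigma^4),\qquad\mathbb E\sum_{i\in\Omega}U_i^4/b^2=O(s\sigma^2/L).\tag{18}$$

We need two scalar bounds, with $U=|u|+|v|$:

$$|f(x,u,v)-x|\le|x|+2\eta|x|U/b+2\eta^2U^2/b\qquad\text{for all }x,\tag{19}$$

$$|f(x,u,v)-x-\eta v+(\eta-1)u|\le4\eta^2U^2/b\qquad\text{for }|x|\ge q^2b.\tag{20}$$

By (5) and the Lipschitz property, $|f-x|\le|x|+\eta U$. This implies (19) if $|x|>b/2$ or $U>b/(2\eta)$. In the remaining case $f=0$, and (19) again holds.

For (20), assume $x\ge q^2b$ by symmetry. If $U\le b/(2\eta)$, both thresholding functions act on their positive linear branches, and the left side is zero. Otherwise, since $f(x,0,0)=x$, it is at most $2\eta U\le4\eta^2U^2/b$.

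Let $W=\{i\in\Omega:|x_i^\star|<(1+\epsilon)a_J\}$ and $H=\Omega\setminus W$. From (18), (19), and Markov's inequality,

$$\|(\hat x-x^\star)_W\|\le(1+o_{\mathbb P}(1))\|x_W^\star\|+o_{\mathbb P}(\sigma\sqrt s).$$

Put $z=\eta h_2-(\eta-1)h_1$, so that $\eta\zeta_2-(\eta-1)\zeta_1=A^\top w+Mz$. From (12), (18), and (20),

$$\|(\hat x-x^\star)_H\|\le\|A_\Omega^\top w\|+C_1\sqrt{s/m}\,\|z\|+o_{\mathbb P}(\sigma\sqrt s).\tag{21}$$

The entries of $A_\Omega^\top w$ are independent, with variance at most $\sigma^2$ and fourth moment $O(\sigma^4)$. By Chebyshev's inequality, its norm is at most $(1+o_{\mathbb P}(1))\sigma\sqrt s$.

For Schedule B, $\|z\|=O(\sqrt s\,a_{J-1})$. The middle term of (21) is then $\sigma\sqrt s\cdot O(\sqrt s\,a_{J-1}/\nu)$, where $sa_{J-1}^2/\nu^2\le p_S/(1-p_S)$.

For Schedule C, the identity $\eta\vartheta_2=(\eta-1)\vartheta_1$ gives $z_H=0$. Also $|z_i|\le2\eta|x_i^\star|$ on $W$, so the middle term is $O(\|x_W^\star\|/\sqrt L)$.

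Adding the squared errors on $\Omega^c$, $W$, and $H$ proves (7). ∎

### D. Proof of Theorem 3

*Lower bounds on the thresholds.* We claim that $R_t\ge\sqrt s\,a_j$ if $j$ OGUs precede layer $t$. This holds for $t=1$. Given the claim at $t$, Assumption 3 yields $\theta_t\ge(1+\epsilon)a_{j+1}$ for an OGU. For an SGU it yields

$$\theta_t\ge(1+\epsilon)\sqrt\kappa\,a_{j+1}\ge(1+\epsilon)a_j,$$

where the last step uses $a_j\le a_0$. The claim propagates because $R_{t+1}\ge\min\{R_t,\sqrt s\,\theta_t\}$, and $R_{t+1}\ge R_t$ when $\eta_t=0$.

Thus $\lambda_t\ge(1+\epsilon)\eta_ta_J$ for all $t$. If $J\ge1$, then also $\lambda_t\ge(1+\epsilon)\eta_t\beta_J$ for all $t\ne t_0$, where $t_0$ is the $J$th OGU. If there are fewer than $J$ OGUs, take $t_0=1$.

*Rescaling.* Define

$$c_t=\eta_t\prod_{j>t}(1-\eta_j),\qquad\mu_t=\lambda_t\prod_{j>t}|1-\eta_j|,\qquad\Lambda_t=\sum_{j\ge t}\mu_j,$$

with all indices at most $T$. Then $\sqrt s\Lambda_1\le R_{T+1}$. Abbreviate $\xi_t=\xi_t(x^{(t)}-x^\star)$. Fix $i\in\Omega$ with $x_i^\star=a>0$, and put $X_t=x_i^{(t)}\prod_{j\ge t}(1-\eta_j)$. By (9),

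$$X_1=0,\qquad X_{t+1}=\mathcal S_{\mu_t}\big(X_t+c_t(a+\xi_{t,i})\big),\qquad X_{T+1}=x_i^{(T+1)}.$$

*Control of the noise.* Let $\delta=\epsilon/14$ and $Z_{t,i}=\sum_{j\ge t}|c_j\xi_{j,i}|$. By (11), $\sum_{i\in\Omega}Z_{t,i}^2\le\gamma^2s\Lambda_t^2$. Call $i$ *good* if $Z_{t,i}\le\delta(\Lambda_t+a_J)$ for every $t$.

Group the layers by the value of $\lfloor\log_2(1+\Lambda_t/a_J)\rfloor$. By (8), there are at most $2c_0L+2$ groups. A violation in a group with first layer $t'$ forces $Z_{t',i}>\delta(\Lambda_{t'}+a_J)/2$, which happens for at most $4\gamma^2s/\delta^2$ indices. Since $\gamma^2=4C_1^2/L$, all but $\delta s$ indices are good when $c_0$ is small and $L$ is large.

Let $i$ be good and $X_{T+1}>0$. If $t_1$ is the last index with $X_{t_1}\le0$, summing the recursion gives

$$X_{T+1}\le\sum_{t\ge t_1}\big(c_ta-(1-\delta)\mu_t\big)+\delta a_J.\tag{22}$$

*Part (a).* Here $|c_t|a\le\mu_t/(1+\epsilon)\le(1-\delta)\mu_t$ for all $t$. Every good index therefore has $X_{T+1}\le\delta a_J$. The error is at least $(1-\delta)^{3/2}\sqrt s\,a_J\ge(1-\epsilon)\sqrt s\,a_J$.

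*Part (b).* Now $a\le\beta_J$, so $|c_t|a\le(1-\delta)\mu_t$ for $t\ne t_0$. Put $c=\sum_{t\ge t_0}c_t$ and $\Lambda=\Lambda_{t_0}$, and note that $\Lambda\ge ca_J$. For good $i$, (22) gives

$$X_{T+1}\le\big(ca-(1-\delta)\Lambda\big)_++\delta a_J.\tag{23}$$

If $X_{t_0}<0$, summing from the last $t_1<t_0$ with $X_{t_1}\ge0$ gives

$$-X_{t_0}\le-\delta(\Lambda_{t_1}-\Lambda)+Z_{t_1,i}\le\delta(\Lambda+a_J).$$

Since $\mathcal S_\mu(u)\ge u-\mu$, it follows in every case that

$$X_{T+1}\ge ca-(1+2\delta)\Lambda-2\delta a_J.\tag{24}$$

Suppose that two good indices, one of each amplitude, both have error at most $\delta a_J$. Since $(1-\epsilon)\beta_J\ge a_J/2$, the positive part in (23) is nonzero for the smaller amplitude. Applying (23) to that index and (24) to the other gives

$$(c-1)(1-\epsilon)\beta_J\ge(1-\delta)\Lambda-2\delta a_J,\qquad(c-1)\beta_J\le(1+2\delta)\Lambda+3\delta a_J.$$

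The first inequality implies $c\ge1-4\delta\ge1/2$, hence $a_J\le2\Lambda$. Its right side is therefore positive, and division yields

$$1-\epsilon\ge\frac{1-5\delta}{1+8\delta}\ge1-13\delta,$$

a contradiction. Thus, for one of the two amplitudes, every good index has error greater than $\delta a_J$. There are at least $\lfloor s/2\rfloor-\delta s\ge s/4$ such indices, which proves (b). ∎

## References

[1] T. Tokumura, A. Nakai-Kasai, and T. Wadayama, "Computationally efficient sparse signal recovery via linear sketching and deep unfolding," arXiv:2604.20214, 2026.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, 2004.

[3] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[4] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," *NeurIPS*, 2018.

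[5] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, 2013.

[6] T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou, "A simple homotopy proximal mapping algorithm for compressive sensing," *Machine Learning*, 2019.

[7] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," arXiv:1507.04793.

[8] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, 2009.

[9] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

[10] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[11] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344.

[12] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

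[13] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

[14] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv:2008.12236.

[15] J. Tang, M. Golbabaee, and M. Davies, "Exploiting the structure via sketched gradient algorithms," arXiv:1705.05348.

[16] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *JMLR*, 2016.

[17] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statistica Sinica*, 1997.

[18] E. Chzhen, M. Hebiri, and J. Salmon, "On Lasso refitting strategies," arXiv:1707.05232.

[19] A. Javanmard and A. Montanari, "De-biasing the Lasso: Optimal sample size for Gaussian designs," arXiv:1508.02757.

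[20] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," *NeurIPS*, 2012.

[21] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.
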